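# ORDER ESTIMATION IN GENERAL AUTOREGRESSIVE MODELS WHEN THE NOISE MAY DIE OUT

Claude

*Autonomous unpublished manuscript*

We consider scalar autoregressions with arbitrary characteristic roots and martingale difference errors $u_t$, with no lower bound on the error variance. Suppose the conditional moments of a known order $\alpha>1$ are bounded. Then the order, the relevant lags and the coefficients can be estimated strongly consistently on the event $\sum|u_t|^{\alpha/(\alpha-1)}=\infty$, without an upper bound on the order. No estimator is consistent for this class of processes on an essentially larger set of sample paths. For bounded errors the exact condition is $\sum|u_t|=\infty$. No estimator attains the threshold for two different values of $\alpha$. Least squares is consistent when $\sum u_t^2=\infty$, provided the conditional variances are bounded and no single error dominates this sum.

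*AMS subject classifications.* Primary 62M10; secondary 62F12, 60G42, 93E12.

*Key words and phrases.* Order estimation, autoregression, vanishing noise, explosive roots, strong consistency, identifiability.

**1. Introduction.** The theory of consistent order estimation for autoregressions has been freed from stationarity in several steps. Hannan and Quinn (1979) treated the stationary case. Paulsen (1984) and Tsay (1984) admitted unit roots, and Paulsen and Tjøstheim (1985) admitted a changing error variance. Pötscher (1989) combined the two kinds of nonstationarity and obtained almost sure results, building on Lai and Wei (1982, 1983). Further results on unit and explosive roots are due to Huang (1990), Wei (1992) and Nielsen (2006). The last paper gives penalties that are valid wherever the roots lie. For more recent work on heteroskedastic models see Boswijk, Cavaliere, De Angelis and Taylor (2022).

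These results for autoregressions assume that the noise persists. Typically its conditional variance must stay away from zero, at least on average. The same assumption underlies the consistency theorem of Lai and Wei (1983) for least squares. Their general regression theorem of 1982 requires the smallest eigenvalue of the design matrix to outgrow the logarithm of the largest. This tolerates some decay of the noise, but does not cover a mixture of explosive and stable roots. Blumensaat (2026) gives other sufficient conditions for least squares in explosive models with dependent errors.

Pötscher (1989) draws attention to the persistence assumption in Remark 4 of his Section 2 and Remark 4 of his Section 3. In an ordinary regression small errors help. In an autoregression the errors also generate the regressors, so signal and noise fade together. He leaves open how the two effects balance.

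We determine the balance exactly for scalar autoregressions without deterministic terms. Let the conditional moments of a known order $\alpha>1$ be bounded, and let $q=\alpha/(\alpha-1)$. We give a criterion whose minimizer recovers the order, the relevant lags and the coefficients almost surely on the event
$$\sum_t|u_t|^q=\infty. \tag{1.1}$$
The roots are arbitrary and no bound on the order is used. The moment bound may even grow with the largest past error. Conversely, where (1.1) fails, the same infinite sample path could have come from another autoregression of the class, of a different order. For bounded errors both statements hold with $q=1$. Thus the admissible speed of decay is set by the exponent conjugate to that of the moment assumption.

Several ingredients have precedents. Our instruments are related to the sign instrument of So and Shin (1999) and to the self-weighting of Ling (2005). Concealing a shift of the mean by a rare jump goes back to Bahadur and Savage (1956); for its use under moment restrictions see Devroye, Lerasle, Lugosi and Oliveira (2016). Exhausting a hypothesis by compact sets, and defeating a procedure by alternating between hypotheses, are in the spirit of Cover (1973) and Dembo and Peres (1994). The step that appears to be new is to test a candidate polynomial against instruments built from each of its divisors. Any two candidates can then be compared through their greatest common divisor, and the location of the roots plays no role.

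Section 2 contains the criterion, its consistency and the converse results. Section 3 shows how far least squares reaches. Section 4 discusses the assumptions, and the Appendix contains the proofs.

**2. The threshold for consistent order estimation.** Let $B$ be the backshift operator and $\mathscr P$ the set of real polynomials $b(z)=1+b_1z+\dots+b_pz^p$, $p\ge0$. An *autoregression with polynomial* $\phi\in\mathscr P$ is a process satisfying
$$\phi(B)y_t=u_t,\qquad t\ge1. \tag{2.1}$$
Here $(u_t)$ is a martingale difference sequence for some filtration $(\mathscr F_t)$, and the starting values are $\mathscr F_0$-measurable. The order is $p_0=\deg\phi$. Nothing is assumed about the zeros of $\phi$. An estimator is a sequence of Borel functions of $y_1,\dots,y_T$. We write $E_{t-1}$ for $E(\cdot\mid\mathscr F_{t-1})$ and $\|\cdot\|$ for the Euclidean norm.

Put $m_t=1+\max_{1\le s<t}|u_s|$, an empty maximum being zero. For $q>1$ and $\alpha=q/(q-1)$ consider the condition
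$$\sup_t\, m_t^{-\alpha}E_{t-1}|u_t|^\alpha<\infty\quad\text{a.s.} \tag{C$_q$}$$
Its counterpart for $q=1$ is that, for some a.s. finite $\Lambda$,
$$E_{t-1}u_t^2\le\Lambda\, m_t\,E_{t-1}|u_t|\quad\text{for all }t. \tag{C$_1$}$$
Bounded conditional moments of order $\alpha$ imply (C$_q$), and bounded errors satisfy (C$_1$). Neither condition bounds the noise from below.

Fix $q\ge1$. A *divisor* of $b\in\mathscr P$ is a complex polynomial $g$ that divides $b$ and has $g(0)=1$. For a divisor $g$ and an integer $n\ge\max(1,\deg b-\deg g)$, define
$$x_t=g(B)y_t,\qquad c_t=1+\max_{\deg g<s<t}|x_s|,\qquad X_t=c_t^{-1}(x_{t-1},\dots,x_{t-n})',$$
and
$$W_t=\frac{\|X_t\|^q\,X_t}{\|X_t\|^2+4^{-t}},\qquad S_T(b,g,n)=\sum_tW_t\,\frac{b(B)y_t}{c_t},\qquad N_T(g,n)=\sum_t\|X_t\|^q .$$
Both sums extend over $n+\deg g<t\le T$, so they involve only observed data. The vector $S_T$ measures the correlation between the residuals of $b$ and the instruments $W_t$, and $N_T$ takes the place of the sample size. The term $4^{-t}$ only serves to make $W_t$ continuous in $X_t$.

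Let $\rho(N)=(e+N)/\log(e+N)$. The criterion is
$$\mathrm{IC}_T(b)=\max_{g,\,n,\;t\le T}\frac{\|S_t(b,g,n)\|}{n^3\rho(N_t(g,n))}+\operatorname{size}(b), \tag{2.2}$$
where
$$\operatorname{size}(b)=\deg b+\sum_{j:\,b_j\ne0}\bigl|\log|b_j|\bigr| .$$

Each set $\{b:\operatorname{size}(b)\le C\}$ is a finite union of compact sets on which the positions of the nonzero coefficients are fixed. On such a set the zeros of $b$ vary continuously, so every divisor of a limit is a limit of divisors of the same degree. Hence $\mathrm{IC}_T$ is lower semicontinuous there, and it attains its minimum over $\mathscr P$. Let $\hat\phi_T$ be a measurably chosen minimizer.

Two lemmas describe the behavior of the criterion. The first concerns false polynomials. It is essential that its exceptional null set does not depend on $b$.

LEMMA 2.1. *Assume* (C$_q$). *Almost surely the following holds for all $b\in\mathscr P$ with $b\ne\phi$. If $\sup_T\mathrm{IC}_T(b)<\infty$, then the greatest common divisor $g$ of $b$ and $\phi$ satisfies $\sum_t|g(B)y_t|^q<\infty$.*

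LEMMA 2.2. *Assume* (C$_q$). *Then $\sup_T\mathrm{IC}_T(\phi)<\infty$ a.s.*

Together they give the main result.

THEOREM 2.3. *Let $q\ge1$, assume* (C$_q$), *and use the same $q$ in* (2.2).

(a) *Almost surely on $\{\sum|u_t|^q=\infty\}$ we have $\hat\phi_T\to\phi$. Moreover, for all large $T$, $\hat\phi_T$ has degree $p_0$ and has its nonzero coefficients at the same lags as $\phi$.*

(b) *Almost surely on $\{\sum|u_t|^q<\infty\}$, every limit point $b$ of $(\hat\phi_T)$ satisfies $\sum|b(B)y_t|^q<\infty$.*

The next theorem shows that none of the polynomials left over in (b) can be ruled out. We extend $y$ to all negative times by requiring $\phi(B)y_t=0$ for $t\le0$.

THEOREM 2.4. *Assume* (C$_q$). *Let $b\in\mathscr P$ and $d_t=b(B)y_t-\phi(B)y_t$. On an extension of the probability space there is an autoregression $y^*$ with polynomial $b$ which satisfies* (C$_q$) *and*
$$P(y_t^*=y_t\text{ for all }t\mid\mathscr F_\infty)\ge\prod_{t\ge1}(1+|d_t|^q)^{-1}. \tag{2.3}$$
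*If $q>1$ and $\sup_tE_{t-1}|u_t|^\alpha<\infty$ a.s., the errors of $y^*$ have the same property. If $q=1$ and $u_t$, $d_t$ are uniformly bounded, so are the errors of $y^*$.*

The product in (2.3) is positive exactly when $\sum|d_t|^q<\infty$. This leads to a characterization.

COROLLARY 2.5. *Let $\mathscr C$ be one of the following classes of autoregressions:*

(i) *those satisfying* (C$_q$), *for a given $q\ge1$;*

(ii) *those with $\sup_tE_{t-1}|u_t|^\alpha<\infty$ a.s., for a given $\alpha>1$, with $q=\alpha/(\alpha-1)$;*

(iii) *those with uniformly bounded errors, with $q=1$.*

*For a Borel set $A$ of sample paths the following statements are equivalent.*

(a) *There is an order estimator which, for every member of $\mathscr C$, equals $p_0$ for all large $T$, almost surely on $\{y\in A\}$.*

(b) *For every member of $\mathscr C$, $\sum|u_t|^q=\infty$ almost surely on $\{y\in A\}$.*

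The criterion (2.2) depends on $q$. This cannot be avoided, because no estimator attains the threshold for two exponents.

THEOREM 2.6. *Let $1\le q<q'$ and $\alpha'=q'/(q'-1)$. Suppose the estimator $\hat p_T$ converges to $1$ a.s. whenever $y_t=y_{t-1}/2+u_t$ with bounded errors and $\sum|u_t|^q=\infty$ a.s. Then there is an autoregression of order $0$ with $E_{t-1}|u_t|^{\alpha'}\le2$ such that, almost surely, $\sum|u_t|^{q'}=\infty$ and $\hat p_T=1$ infinitely often.*

REMARK 1. Let $u_t=\sigma_te_t$, where $\sigma_t\ge0$ is $\mathscr F_{t-1}$-measurable and the $e_t$ are identically distributed and independent of $\mathscr F_{t-1}$, with mean zero and variance one. If $\sup_t\sigma_t/m_t<\infty$, then (C$_1$) holds. By (A.1) below, $\sum|u_t|$ and $\sum\sigma_t$ diverge together. Hence $\sum\sigma_t=\infty$ suffices for consistency.

This covers bounded volatilities of any pattern, including stretches of exact zeros. It also covers $\sigma_t=t^\kappa$ for every $\kappa\ge-1$, and finite-order ARCH errors whether or not they are stationary.

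REMARK 2. After a random time the errors of $y^*$ become independent random signs. This time is finite with positive probability unless all $d_t$ vanish a.s. By Theorem 2.3(a), $b$ is then uniquely determined by the law of $y^*$ within the class. The converse therefore does not rest on a redundant parametrization of $y^*$.

The proof of Theorem 2.4 uses very skewed errors. The following example shows that the exponent $1$ cannot be lowered even when the standardized errors are bounded.

EXAMPLE. Let $0<r<1$. We construct autoregressions of orders $0$ and $1$ that coincide with probability arbitrarily close to one. For both, $\sigma_t^2=E_{t-1}u_t^2$ will satisfy $|u_t|\le K\sigma_t$ with a constant $K$, $\sigma_t\to0$ and $\sum\sigma_t^r=\infty$ a.s.

Take $R\ge2$, $a_0=0$ and $a_j=(-1)^{j-1}R^j$ for $j\ge1$. Partition these points into cells in two ways:
$$\beta=0:\ \{a_0\},\{a_1,a_2\},\{a_3,a_4\},\dots;\qquad \beta=\tfrac12:\ \{a_0,a_1\},\{a_2,a_3\},\dots.$$
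Choose probabilities $\mu_j$ for the $a_j$ so that, in both partitions, every cell has conditional mean $\beta$. This determines the successive ratios. With $\nu_j=R^j\mu_j$ we get $\nu_1\le\nu_0$, $\nu_{j+1}=\nu_j$ for odd $j$, and
$$\nu_{j+1}/\nu_j=(1+R^{-j}/2)/(1-R^{-j-1}/2)\quad\text{for even }j\ge2 .$$
Hence $\mu_j\le2R^{-j}$. Fix $r'\in(r,1)$ and take $R$ so large that $\sum\mu_j|a_j|^{r'}\le1$.

Let $\xi_t$ be i.i.d. with law $\mu$, and fix $t_0\ge1$. For each $\beta$, replace $\xi_t$ by $\beta$ whenever its cell contains some $a_j$ with $j>t+t_0$. Start from $y_0=0$. If $y_{t-1}\ne0$, put $y_t=\xi_ty_{t-1}$. At the $k$th time at which $y_{t-1}=0$, put $y_t=\pm k^{-1/r}$ with an independent fair sign. Let $\mathscr F_{t-1}$ be generated by the past and by the cell of $\xi_t$.

Given $\mathscr F_{t-1}$, the error $u_t=y_t-\beta y_{t-1}$ has mean zero. It either vanishes or takes two values whose moduli differ by a factor of at most $2R$. Thus $K^{-1}\sigma_t\le|u_t|\le K\sigma_t$ with $K=(2R)^{1/2}$.

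Every excursion from zero ends, because $\mu_0>0$. During an excursion $|y_t|^{r'}$ is a supermartingale when the cells are not revealed in advance. So the $k$th excursion exceeds $\eta$ in modulus with probability at most $\eta^{-r'}k^{-r'/r}$. It follows that $y_t\to0$ and $\sigma_t\to0$, while the restarts give $\sum\sigma_t^r=\infty$. The two processes agree unless a replacement occurs, which has probability $O(R^{-t_0})$.

**3. Least squares and information criteria.** Let $P\ge\max(1,p_0)$ be fixed. For $0\le p\le P$, let $\mathrm{RSS}_T(p)$ be the residual sum of squares from regressing $y_t$ on $y_{t-1},\dots,y_{t-p}$ over $P<t\le T$. The usual criteria have the form $\log\mathrm{RSS}_T(p)+pC(T)/T$.

When the noise may die out, the information available to least squares is measured by $U_T=\sum_{t\le T}u_t^2$ rather than by $T$. We therefore use a random penalty and minimize
$$\log\mathrm{RSS}_T(p)+p/\log(e+\mathrm{RSS}_T(P)),\qquad 0\le p\le P. \tag{3.1}$$

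THEOREM 3.1. *Let the zeros of $\phi$ be arbitrary and assume $\sup_tE_{t-1}u_t^2<\infty$ a.s.*

(a) *Almost surely on $\{U_T\to\infty,\ u_T^2/U_T\to0\}$, the least squares coefficients converge to their true values for every $p$ with $p_0\le p\le P$.*

(b) *Almost surely on $\{U_T\to\infty,\ u_T^2=O(U_T^{1-\delta})\text{ for some }\delta>0\}$, the minimizer of* (3.1) *equals $p_0$ for all large $T$.*

Part (a) contains the consistency theorem of Lai and Wei (1983). For bounded errors both events reduce to $\{\sum u_t^2=\infty\}$, however slowly the series diverges. The next two remarks show that neither condition in (a) can be dropped.

REMARK 1. Let $y_t=e_t/t$ with i.i.d. standard normal $e_t$. The fitted first-order coefficient converges to an a.s. nonzero limit, and $\mathrm{RSS}_T(1)/\mathrm{RSS}_T(0)$ converges to a limit below one. Every criterion of the usual form with $C(T)/T\to0$ therefore overfits for all large $T$. Theorem 2.3(a) applies to this process with $q=1$.

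REMARK 2. Let $y_t=2y_{t-1}+u_t$ with independent errors, and let $\alpha>2$ and $n_k=2^{k^2}$. For $n_k<t\le2n_k$ let $u_t=\pm n_k^{1/\alpha}$, each sign with probability $1/(2n_k)$. In all other cases let $u_t=0$. Then $E|u_t|^\alpha\le1$ and $U_T\to\infty$.

Infinitely many blocks contain exactly one nonzero error, and its square dominates the sum of all earlier squares. Let $T$ run through the times directly after these errors. Read backward from $T$ and rescaled, the vectors $(u_t)$, $(u_{t-1})$ and $(y_{t-1})$ converge to
$$(0,1,0,\dots),\qquad(1,0,0,\dots),\qquad(1,\tfrac12,\tfrac14,\dots).$$
The last limit uses $\lim2^{-t}y_t\ne0$, which is shown in the proof of Theorem 3.1. Regressing the first vector on the other two shows that the fitted coefficient of $y_{t-2}$ in the second-order model tends to $3$ along these times. Theorem 2.3(a) again applies.

**4. Complementary remarks.** The restriction $\alpha>1$ is needed. Take any autoregression with bounded errors, and let $b=(1-z/2)\phi$. In the proof of Theorem 2.4 use the switching probabilities $\pi_t=2^{-t}$ and the jumps $-d_t(1-\pi_t)/\pi_t$. The resulting process has order $p_0+1$ and bounded conditional first moments. It coincides with the original process with positive probability, even if the noise is persistent.

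The converse results concern classes in which the error variances and distributions are unknown. They do not exclude estimation below the threshold when more is known, for instance the sequence $(\sigma_t)$.

The criterion (2.2) is designed to locate the threshold. We claim no rate of convergence or efficiency for it, and its minimization is not a convex problem. Where Theorem 3.1(b) applies, (3.1) is much easier to compute. Finally, the comparison through a greatest common divisor is a scalar argument, and vector autoregressions are not covered.

## APPENDIX

Put $\omega(a)=\min(|a|^q,1)$, and note that $\omega(a+a')\le2^q(\omega(a)+\omega(a'))$. For a polynomial or Laurent polynomial, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of the coefficient sequence. The letter $C$ denotes finite constants that do not depend on $t$ or $T$. In pathwise statements they may depend on the sample point.

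We use three standard facts. First, if $\xi_t\ge0$ is adapted and uniformly bounded, the conditional Borel–Cantelli lemma [Freedman (1973)] gives
$$\sum_{t\le T}\xi_t=(1+o(1))\sum_{t\le T}E_{t-1}\xi_t+O(1)\quad\text{a.s.} \tag{A.1}$$
Second, real martingale differences $\xi_t$ satisfy $E\sup_T|\sum_{t\le T}\xi_t|\le CE(\sum_t\xi_t^2)^{1/2}$ with an absolute constant [Davis (1970)]. Third, if $\sup_tE_{t-1}u_t^2<\infty$ and $a_t$ is $\mathscr F_{t-1}$-measurable, then $\sum_{t\le T}a_tu_t=o(\sum_{t\le T}a_t^2)+O(1)$ a.s. [Chow (1965), Lai and Wei (1982)].

LEMMA A.1. *Let $E\varepsilon=0$ and $\Lambda\ge1$. Assume $E|\varepsilon|^\alpha\le\Lambda$ if $q>1$, and $E\varepsilon^2\le\Lambda E|\varepsilon|$ if $q=1$. Then for $|a|\le A$,*
$$E\omega(\varepsilon)\le C\,E\omega(\varepsilon+a),$$
*where $C$ depends only on $q$, $\Lambda$ and $A$. If $q=1$, also $E\varepsilon^2\le CE\omega(\varepsilon)$.*

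PROOF. Put $\zeta=\varepsilon+a$ and $w=E\omega(\zeta)$. For $q>1$, Hölder's inequality gives
$$|a|=|E\zeta|\le E|\zeta|1\{|\zeta|\le1\}+(E|\zeta|^\alpha)^{1/\alpha}P(|\zeta|>1)^{1/q}\le(1+\Lambda^{1/\alpha}+A)\,w^{1/q}.$$
The claim follows from $E\omega(\varepsilon)\le2^q(w+|a|^q)$.

For $q=1$ we have $|a|\le E|\zeta|$ and hence $E|\varepsilon|\le2E|\zeta|$. Therefore $E\zeta^2\le(2\Lambda+A)E|\zeta|$. With $K=2(2\Lambda+A)$,
$$E|\zeta|\le Kw+E\zeta^2/K\le Kw+\tfrac12E|\zeta| .$$
Thus $E|\varepsilon|\le4Kw$. This gives the first claim, and the case $a=0$ gives the second. □

We now collect some relations for a divisor $g$ of $\phi$. Let $\psi=\phi/g$, $n\ge\max(1,\deg\psi)$ and $\varepsilon_t=u_t/c_t$. The quantities $c_t$, $X_t$, $W_t$ and $N_t$ are $\mathscr F_{t-1}$-measurable, and
$$\|X_t\|^2\le n,\qquad\|W_t\|\le\|X_t\|^{q-1}.$$
Since $u_t=\psi(B)x_t$ for $t>p_0$, the ratio $m_t/c_t$ is a.s. bounded. So (C$_q$) implies, with an a.s. finite $\Lambda\ge1$,
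$$E_{t-1}|\varepsilon_t|^\alpha\le\Lambda\quad(q>1),\qquad E_{t-1}\varepsilon_t^2\le\Lambda E_{t-1}|\varepsilon_t|\quad(q=1). \tag{A.2}$$
From $c_t\le c_{t+1}\le c_t+|x_t|$ we obtain
$$1\le c_{t+1}/c_t\le1+\|\psi\|_1+|\varepsilon_t|, \tag{A.3}$$
and also $\min(|x_t|/c_t,1)\le2\|X_{t+1}\|$. As $|\varepsilon_t|\le|x_t|/c_t+\|\psi\|_1\|X_t\|$, it follows that
$$\omega(\varepsilon_t)\le C(\|X_t\|^q+\|X_{t+1}\|^q), \tag{A.4}$$
with a nonrandom $C$ that does not depend on $n$.

We prove Lemma 2.2 first, since it is used for Lemma 2.1.

PROOF OF LEMMA 2.2. There are finitely many divisors, so fix one. For an integer $\Lambda$, replace $\varepsilon_t$ by zero whenever (A.2) fails with that $\Lambda$, leaving $X_t$ unchanged. This preserves (A.4) and the martingale difference property. For almost every sample point it changes nothing once $\Lambda$ is large. We may thus take $\Lambda$ to be nonrandom.

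Fix $n$ and $j\ge1$, and put $\chi_t=1\{N_t\le2^j\}$ and $\xi_t=W_t\varepsilon_t\chi_t$. Use (A.4), bounding the last included term, if there is one, by $1$. This gives
$$\sum_t\omega(\varepsilon_t)\chi_t\le C2^j. \tag{A.5}$$
For $q>1$ the identity $(q-1)\alpha=q$ gives
$$E\sum_t\|\xi_t\|^\alpha\le\Lambda E\sum_t\|X_t\|^q\chi_t\le\Lambda2^j. \tag{A.6}$$

We distinguish three cases.

- If $q\ge2$, then $\alpha\le2$, and (A.6) yields $E(\sum\|\xi_t\|^2)^{1/2}\le C2^{j/\alpha}$.
- If $1<q<2$, then $\|\xi_t\|^2\le n\omega(\varepsilon_t)\chi_t+\|\xi_t\|^\alpha$, as one sees by treating $|\varepsilon_t|\le1$ and $|\varepsilon_t|>1$ separately. Hence $E\sum\|\xi_t\|^2\le Cn2^j$.
- If $q=1$, Lemma A.1 gives $E_{t-1}\|\xi_t\|^2\le C\chi_tE_{t-1}\omega(\varepsilon_t)$. By (A.5), $E\sum\|\xi_t\|^2\le C2^j$.

Apply Davis's inequality to the $2n$ real coordinates of $\xi_t$. In each case there is $\gamma<1$, depending only on $q$, such that
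$$E\sup_{t:\,N_t\le2^j}\|S_t(\phi,g,n)\|\le Cn^{3/2}2^{\gamma j}.$$
Now $\rho\ge e$, and $\rho(N)\ge2^j/(Cj)$ for $N>2^{j-1}$. Therefore
$$E\sup_{n,t}\frac{\|S_t(\phi,g,n)\|}{n^3\rho(N_t)}\le C\sum_nn^{-3/2}\sum_jj\,2^{-(1-\gamma)j}<\infty.\qquad\square$$

PROOF OF LEMMA 2.1. We first establish countably many almost sure inequalities that do not involve $b$. The rest of the proof is deterministic. Fix a real divisor $g$ of $\phi$ and an integer $n\ge\max(1,\deg\psi)$. Sums over $t$ extend over $n+\deg g<t\le T$. Shifting the index in a sum of bounded terms changes it by $O(1)$.

*Step 1.* By (A.2) there is a.s. an integer $K\ge1$ with $P(|\varepsilon_t|\le K\mid\mathscr F_{t-1})\ge1/2$ for all $t$. We treat each integer $K$ separately and work on the event where it has this property. Let $Q_t$ be the indicator of $\{|\varepsilon_t|,\dots,|\varepsilon_{t+n-1}|\le K\}$.

Let $\xi_t\ge0$ be bounded and $\mathscr F_{t-1}$-measurable. Inserting the $n$ indicators one at a time and using (A.1), we get
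$$\sum_t\xi_t\le3^n\sum_t\xi_tQ_t+O(1)\quad\text{a.s.} \tag{A.7}$$
In particular this holds for $\xi_t=\|X_t\|^q$. By (A.3),
$$Q_t=1\quad\text{implies}\quad c_{t+j}\le Cc_t\ \text{ for }0\le j\le n. \tag{A.8}$$

*Step 2.* Let $v\in\mathbb Q^n$ have first nonzero entry $v_k=1$. We claim that
$$\sum_t\omega(\varepsilon_t)\le C\sum_t|v'X_t|^q+O(1)\quad\text{a.s.}, \tag{A.9}$$
where $C$ depends on $v$ only through an upper bound for $\|v\|$. Put
$$\zeta_t=c_t^{-1}(x_t+v_{k+1}x_{t-1}+\dots+v_nx_{t-n+k}).$$
Then $\zeta_t=\varepsilon_t+a_t$, where $a_t$ is $\mathscr F_{t-1}$-measurable and $|a_t|\le\|\psi\|_1+\sum_j|v_j|$. Lemma A.1, (A.1) and (A.7) give
$$\sum_t\omega(\varepsilon_t)\le C\sum_t\omega(\zeta_t)+O(1)\le C\sum_t\omega(\zeta_t)Q_{t+1}+O(1).$$
If $Q_{t+1}=1$, then $c_{t+k}/c_t\le C(1+|\zeta_t|)$ by (A.3) and (A.8). Since $v'X_{t+k}=\zeta_tc_t/c_{t+k}$, we then have $\omega(\zeta_t)\le C|v'X_{t+k}|^q$. This proves (A.9).

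*Step 3.* Fix a sample point at which Lemma 2.2, (A.7) for $\|X_t\|^q$, and (A.9) hold for all $g$, $n$ and $v$. Let $b\ne\phi$ satisfy $\sup_T\mathrm{IC}_T(b)<\infty$. Let $g$ be the greatest common divisor of $b$ and $\phi$, which is real. Write $b=gh$ and $\phi=g\psi$, and take
$$n=\max(\deg h,\deg\psi)\ge1 .$$
The pair $(g,n)$ occurs in (2.2) both for $b$ and for $\phi$, with the same $W_t$ and $N_t$. Let $\Delta\ne0$ be the vector of coefficients of $z,\dots,z^n$ in $h-\psi$. Then
$$b(B)y_t-u_t=h(B)x_t-\psi(B)x_t=c_t\Delta'X_t. \tag{A.10}$$

The $2n$ polynomials $z^j\psi$ and $z^jh$, $0\le j<n$, are linearly independent. Indeed, suppose $f_1\psi+f_2h=0$ with $\deg f_i<n$. By coprimality $h$ divides $f_1$ and $\psi$ divides $f_2$. One of $h$, $\psi$ has degree $n$, so one of the $f_i$ vanishes, and then both do.

Consequently $x_{t-n},\dots,x_{t+n-1}$ are fixed linear combinations of $\psi(B)x_{t+j}$ and $h(B)x_{t+j}$, $0\le j<n$. By (A.10),
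$$c_t\|X_t\|\le C\sum_{j=0}^{n-1}c_{t+j}\bigl(|\varepsilon_{t+j}|+|\Delta'X_{t+j}|\bigr).$$
If $Q_t=1$, we may use (A.8) and $|\varepsilon_{t+j}|^q\le K^q\omega(\varepsilon_{t+j})$. With (A.7) this yields
$$N_T\le C\sum_t\omega(\varepsilon_t)+C\sum_t|\Delta'X_t|^q+O(1). \tag{A.11}$$

*Step 4.* Let $\Delta_k$ be the first nonzero entry of $\Delta$, and let $0<\eta<1$. Choose $v$ as in Step 2, with the same $k$ and with $\|v-\Delta/\Delta_k\|\le\eta$. Then (A.9) and (A.11) give
$$N_T\le C\eta^qN_T+C\sum_t|\Delta'X_t|^q+O(1),$$
where $C$ does not depend on $\eta$.

Put $G_t=\|X_t\|^{q-2}(\Delta'X_t)^2$, read as zero if $X_t=0$. Distinguishing whether or not $|\Delta'X_t|\le\eta\|X_t\|$, we find
$$|\Delta'X_t|^q\le\eta^q\|X_t\|^q+\|\Delta\|^q\eta^{-2}G_t .$$
Fixing a sufficiently small $\eta$, we conclude that $N_T\le C\sum_tG_t+O(1)$.

On the other hand, by (A.10),
$$\Delta'\bigl(S_T(b,g,n)-S_T(\phi,g,n)\bigr)=\sum_t\frac{\|X_t\|^q(\Delta'X_t)^2}{\|X_t\|^2+4^{-t}}\ge\frac12\sum_tG_t-\|\Delta\|^2 .$$
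Here we used that $G_t\le\|\Delta\|^22^{-t}$ when $\|X_t\|<2^{-t}$. The left side is $O(\rho(N_T))$, because the criterion is bounded both at $b$ and at $\phi$. Hence $N_T=O(\rho(N_T))$. Since $\rho(N)=o(N)$, the sequence $N_T$ is bounded.

In particular $X_t\to0$. If $(x_t)$ were unbounded, there would be infinitely many $t$ with $|x_t|\ge1$ and $c_{t+1}=1+|x_t|$, and for these $\|X_{t+1}\|\ge1/2$. So $(c_t)$ is bounded, and the boundedness of $N_T$ gives $\sum|x_t|^q<\infty$. □

PROOF OF THEOREM 2.3. Fix a sample point at which both lemmas hold, and let $C=\sup_T\mathrm{IC}_T(\phi)$. Then $\operatorname{size}(\hat\phi_T)\le C$, so $(\hat\phi_T)$ lies in a compact set. Let $b$ be its limit along a subsequence. The criterion is lower semicontinuous on this set and nondecreasing in $T$. Hence, for every $t$ and along that subsequence,
$$\mathrm{IC}_t(b)\le\liminf\mathrm{IC}_t(\hat\phi_T)\le\liminf\mathrm{IC}_T(\hat\phi_T)\le C.$$
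By Lemma 2.1, either $b=\phi$ or $\sum|g(B)y_t|^q<\infty$ for a common divisor $g$. In the latter case both $\sum|u_t|^q$ and $\sum|b(B)y_t|^q$ are finite. This proves (b) and the convergence in (a).

Finally, $\deg\hat\phi_T\le C$, and every nonzero coefficient of $\hat\phi_T$ has modulus at least $e^{-C}$. Convergence therefore implies the rest of (a). □

PROOF OF THEOREM 2.4. Adjoin uniform variables $\eta_t$ on $(0,1)$ and fair signs $e_t$, independent of each other and of $\mathscr F_\infty$. Enlarge $\mathscr F_t$ by those with index at most $t$. The variable $d_t$ is $\mathscr F_{t-1}$-measurable. Put
$$\pi_t=|d_t|^q/(1+|d_t|^q),\qquad\tau=\inf\{t:\eta_t<\pi_t\},$$
and
$$u_t^*=\begin{cases}u_t+d_t,&t<\tau,\\-d_t|d_t|^{-q},&t=\tau,\\e_t,&t>\tau.\end{cases}$$
Let $y^*$ solve $b(B)y_t^*=u_t^*$ with $y_t^*=y_t$ for $t\le0$. Then $y_t^*=y_t$ for $t<\tau$. Moreover $P(\tau=\infty\mid\mathscr F_\infty)=\prod(1-\pi_t)$, which gives (2.3). This product vanishes unless $d_t\to0$. Hence $D=\sup_{t\le\tau}|d_t|$ is a.s. finite.

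For $t>\tau$ all required properties are clear. On $\{\tau\ge t\}$ the conditional mean of $u_t^*$ is $(1-\pi_t)d_t-\pi_td_t|d_t|^{-q}=0$, the second term being absent if $d_t=0$. Also $E_{t-1}|u_t^*|\le E_{t-1}|u_t|+2$, so $u_t^*$ is integrable. On the same event $m_t\le(1+D)m_t^*$, where $m_t^*$ is formed from $u^*$.

For $q>1$ we have $\pi_t|d_t|^{(1-q)\alpha}\le1$, and so
$$E_{t-1}|u_t^*|^\alpha\le2^\alpha(E_{t-1}|u_t|^\alpha+D^\alpha)+1 .$$
For $q=1$ the jump has modulus one. Since $E_{t-1}|u_t+d_t|\ge\max(|d_t|,\tfrac12E_{t-1}|u_t|)$, condition (C$_1$) gives
$$E_{t-1}u_t^{*2}=(1-\pi_t)(E_{t-1}u_t^2+d_t^2)+\pi_t\le(2\Lambda m_t+D+1)E_{t-1}|u_t^*| .$$
The remaining assertions follow. □

PROOF OF COROLLARY 2.5. Theorem 2.3(a) shows that (b) implies (a). Suppose (b) fails for some member of $\mathscr C$. Apply Theorem 2.4 with $b=(1-z/2)\phi$, so that $d_1=0$ and $d_t=-u_{t-1}/2$ for $t\ge2$. Then $y^*$ belongs to $\mathscr C$, and $y^*=y\in A$ with positive probability. On that event an estimator as in (a) would converge both to $p_0$ and to $p_0+1$. □

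PROOF OF THEOREM 2.6. We construct $y$ in rounds. Round $k\ge1$ begins with an observation equal to a fair sign, followed by an observation equal to $0$. At the $i$th further step, put $d=y_{t-1}/2$ and proceed as follows.

- With probability $|d|^{q'}/(1+|d|^{q'})$, let $y_t=-d|d|^{-q'}$ and end the round.
- Otherwise let $y_t=d\pm2^{-k}i^{-1/q}$ with a fair sign, and end the round if $\hat p_t=1$.

Values of the second kind have modulus at most one. As in the proof of Theorem 2.4, $E_{t-1}y_t=0$ and $E_{t-1}|y_t|^{\alpha'}\le2$.

Every round ends a.s. To see this, fix one of the countably many possible histories up to the initial zero of round $k$, with $y_0=0$. Consider the first-order autoregression with coefficient $1/2$ whose errors have independent fair signs and nonrandom moduli. Take these moduli to be $|y_t-y_{t-1}/2|$ along the fixed history and $2^{-k}i^{-1/q}$ afterward. This process reproduces the history with positive probability. Its errors are bounded and their $q$th powers are not summable. By hypothesis, therefore, $\hat p_t$ eventually equals $1$ along almost every continuation without a jump.

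The initial signs of the rounds now give $\sum|y_t|^{q'}=\infty$. By Young's convolution inequality, the sum of $|d|^{q'}$ over round $k$ is at most
$$\sum_i(2^{-k}i^{-1/q})^{q'}\le C2^{-k}.$$
This bounds the probability that round $k$ ends with a jump. By the Borel–Cantelli lemma, all but finitely many rounds end with $\hat p_t=1$. □

PROOF OF THEOREM 3.1. We work on the event in (a), which contains the event in (b). Write $U=U_T$ and
$$\kappa=U^{-1}\max_{t\le T}u_t^2+U^{-1/4}.$$
Then $\kappa\to0$. On the event in (b), $\kappa=O(U^{-\delta'})$ for some $\delta'>0$. Chebyshev's inequality and (A.1) give $u_t=O(t)$, so $U=O(T^3)$. Let $Z$ be the regressor matrix of order $P$, let $\Pi$ be the projection on its column space, and put $u=(u_{P+1},\dots,u_T)'$.

*Step 1: autocovariances.* As in the proof of Lemma 2.2, we may take the bound on the conditional variances to be nonrandom in the following estimate. For $k,j\ge1$, Doob's inequality gives
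$$E\sup_T\Bigl(\sum_{k<t\le T}u_tu_{t-k}1\{U_{t-1}\le2^j\}\Bigr)^2\le C2^j.$$
Divide by $k^22^{3j/2}$ and sum over $k$ and $j$. It follows that a.s. $|\sum_{k<t\le T}u_tu_{t-k}|\le Ck(1+U)^{3/4}$ for all $k$ and $T$.

Now let $L\ge1$, let $i$ and $j$ be integers of size $O(L)$, and let $J$ be an interval that omits $O(L)$ points of $[1,T]$. Provided all indices lie in $[1,T]$,
$$\sum_{t\in J}u_{t-i}u_{t-j}=U\bigl(1\{i=j\}+O(L\kappa)\bigr). \tag{A.12}$$
Identify $a\in\mathbb R^P$ with the polynomial $a_1z+\dots+a_Pz^P$. The vector $v=Za$ has entries $v_t=a(B)y_t$, and $\phi(B)v_t=a(B)u_t$ for $t>2P$. Hence (A.12) gives, for large $T$ and all $a$,
$$\|Za\|^2\ge U\|a\|^2/C. \tag{A.13}$$

*Step 2: the explosive part.* Write $\phi=\phi_1\phi_2$ with $\phi_i\in\mathscr P$, where $\phi_1$ contains exactly the zeros inside the unit circle. Let $r=\deg\phi_1$. Every $a$ has a unique decomposition
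$$a=z(\phi_1f_1+\phi_2f_2),\qquad\deg f_2<r,$$
with polynomials $f_1$, $f_2$ that depend linearly on $a$. We claim that, for some $\theta>0$ and all large $T$,
$$\|Za\|=1\quad\text{implies}\quad\|f_1\|_1\le CU^{-1/2}\ \text{ and }\ \|f_2\|_1\le e^{-\theta T}. \tag{A.14}$$
The first bound follows from (A.13). The second is trivial if $r=0$.

For $r\ge1$ put $w_t=\phi_2(B)y_t$ and $V_t=(w_t,\dots,w_{t-r+1})'$. Then $V_t=AV_{t-1}+(u_t,0,\dots,0)'$, where the companion matrix $A$ has all its eigenvalues outside the unit circle. Since $u_t=O(t)$, the limit $V=\lim A^{-t}V_t$ exists and $V_t=A^tV+O(t)$.

Let $\lambda$ be an eigenvalue of $A$. By the companion form, it has a unique left eigenvector $l$ with first entry $1$. The sequence $s_t=l'V_t$ satisfies $s_t=\lambda s_{t-1}+u_t$. Taking squared moduli, summing, and using the third fact quoted above, we obtain
$$|s_T|^2=(|\lambda|^2-1+o(1))\sum_{t<T}|s_t|^2+U+O(1).$$
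Because $U\to\infty$, the sum $\sum_{t\le T}|s_t|^2$ grows exponentially. This excludes $l'V=0$, which would give $s_t=O(t)$.

Thus no left eigenvector annihilates $V$. It follows that $H=(V,AV,\dots,A^{r-1}V)$ is nonsingular, since otherwise its left null space would be invariant under $A$ and would contain a left eigenvector.

The sequence $\phi_1(B)y_t$ satisfies a nonexplosive recursion and grows at most polynomially. So $\|Za\|=1$ implies $|f_2(B)w_t|\le T^C$ for $T-r\le t<T$. Regarding $f_2$ as a coefficient vector, we get $\|f_2'A^{T-r}H\|\le T^C$. This proves (A.14).

*Step 3: a bound for $\|\Pi u\|$.* Let $L\ge2$ be an integer with $L=o(T)$. For each zero $\zeta$ of $\phi$ put
$$F_\zeta(z)=\begin{cases}1-L^{-1}\sum_{j=1}^L(z/\zeta)^j,&|\zeta|\ge1,\\1-(\zeta/z)^L,&|\zeta|<1.\end{cases}$$
Let $F_i$ be the product of these factors over the zeros of $\phi_i$, with multiplicities, and let $F=F_1F_2$.

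Each $F_\zeta$ vanishes at $\zeta$ and satisfies $\|F_\zeta\|_1\le2$ and $\|1-F_\zeta\|_2\le CL^{-1/2}$. Hence $F_2/\phi_2$ is a real polynomial and $F_1/\phi_1$ is a real Laurent polynomial. For some $\varrho<1$,
$$\|F_i/\phi_i\|_1\le L^C,\qquad\|1-F_1\|_1\le C\varrho^L,\qquad\|1-F\|_2\le CL^{-1/2}.$$

Let $v=Za$ be a unit vector, and let $J=\{t:2PL+P<t\le T-PL\}$. Then
$$v'u=\sum_{t\notin J}v_tu_t+\sum_{t\in J}u_t\,F(B)v_t+\sum_{t\in J}u_t\,(1-F)(B)v_t .$$
The first sum is $O((L\kappa U)^{1/2})$ by the Cauchy–Schwarz inequality.

In the second sum $F(B)v_t=(Fa/\phi)(B)u_t$, where
$$Fa/\phi=z(F_2/\phi_2)f_1F_1+zF_2(F_1/\phi_1)f_2 .$$
The polynomial $z(F_2/\phi_2)f_1$ has no constant term. By (A.14), the constant term of $Fa/\phi$ is therefore at most $L^C(\varrho^LU^{-1/2}+e^{-\theta T})$ in modulus. Also $\|Fa/\phi\|_1\le L^CU^{-1/2}$. By (A.12), the modulus of the second sum is at most
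$$U^{1/2}L^C(\varrho^L+U^{1/2}e^{-\theta T}+\kappa).$$

The third sum is the inner product of $v$ with $(1-F)(B^{-1})(u1_J)$. By (A.12), the squared norm of the latter sequence is at most $CU(L^{-1}+L\kappa)$.

Taking the supremum over $v$, we arrive at
$$U^{-1/2}\|\Pi u\|\le CL^{-1/2}+L^C(\kappa^{1/2}+\varrho^L+U^{1/2}e^{-\theta T}).$$
Letting first $T$ and then $L$ tend to infinity gives $\|\Pi u\|^2=o(U)$. On the event in (b), the choice $L=\lceil\log^4U\rceil$ gives $\|\Pi u\|^2=O(U/\log^4U)$.

*Step 4: conclusion.* For $p\ge p_0$, the squared estimation error is at most $C\|\Pi u\|^2/U$ by (A.13). This proves (a). For these $p$ we also have
$$\|u\|^2-\|\Pi u\|^2\le\mathrm{RSS}_T(p)\le\|u\|^2=U+O(1).$$
On the event in (b) it follows that $\log(\mathrm{RSS}_T(p_0)/\mathrm{RSS}_T(p))=O(\log^{-4}U)$. The penalty per lag in (3.1) is asymptotic to $1/\log U$, so no $p>p_0$ is selected for large $T$.

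For $p<p_0$ the residual vector has the form $u+Za$, where $\|a\|$ is at least the modulus of the leading coefficient of $\phi$. By (A.13), for large $T$,
$$\mathrm{RSS}_T(p)\ge\|u\|^2+\|Za\|^2-2\|\Pi u\|\,\|Za\|\ge(1+1/C)U.$$
The penalty tends to zero, so these orders are not selected either. □
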